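# Learning Tree Conditional Random Fields from Local Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the structure of a Conditional Random Field (CRF) with local inputs can be recovered from marginals over $k$ outputs and their inputs. For every $k\ge2$, we give a necessary and sufficient condition for two graphs to carry CRFs on which all such marginals agree. For trees, the least sufficient $k$ is exactly $\lceil\Delta/2\rceil+2$ at maximum degree $\Delta\ge2$, and exactly $\lfloor(n+3)/6\rfloor+2$ on $n\ge4$ outputs. This extends the negative result of Bradley and Guestrin from linear entropy scores on pairs to all algorithms and all orders. For fixed $k$, every such algorithm misses a constant fraction of the edges, even on binary models which a global score recovers with a constant margin.

## 1. Introduction

A tree-structured distribution $P(\mathcal Y)$ can be learned two variables at a time: score each pair by its mutual information and take a maximum spanning tree (Chow & Liu, 1968). A *Conditional Random Field (CRF)* (Lafferty et al., 2001) describes only $P(\mathcal Y|\mathcal X)$ and leaves the distribution of the inputs $\mathcal X$ free. The same method recovers a tree CRF if the score is the global Conditional Mutual Information (CMI) $I(Y_i;Y_j|\mathcal X)$, but this score involves every input at once.

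Bradley and Guestrin (2010) asked whether local information is enough when each output $Y_i$ comes with its own inputs $X_i$. Their Theorem 2 says that no symmetric linear combination of entropies of $Y_i,Y_j,X_i,X_j$ works as a score for all tree CRFs. This leaves room for nonlinear scores, for algorithms other than spanning trees, and for statistics on more than two outputs.

In this work, we settle all three possibilities. We allow a learner unlimited computation and the exact distribution of every $k$ outputs together with their inputs. For $k\ge3$, we prove that two graphs can be indistinguishable to this learner if and only if every vertex at which they differ has degree at least $2k-3$ in both. For $k=2$, one further condition on leaves is needed. The criterion gives the exact order of marginals required for trees, which grows linearly with the number of outputs. We then construct explicit binary models on which any learner of fixed order misses linearly many edges and loses a linear amount of log likelihood.

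## 2. CRF Structure Learning from Marginals

All variables have finite ranges. *Site* $i\in\{1,\dots,n\}$ holds $Z_i=(X_i,Y_i)$. A *CRF with local inputs* on a graph $G$, together with its input distribution, is a distribution

$$P(x,y)=\mu(x)\prod_i\phi_i(z_i)\prod_{(i,j)\in G}\phi_{ij}(z_i,z_j),\tag{1}$$

where all factors $\phi$ are strictly positive. The function $\mu\ge0$ is $P(x)$ divided by the partition function, and it is unrestricted apart from normalization.

An edge $(i,j)$ is *active* if, for some $x$ with $P(x)>0$, the factor $\phi_{ij}$ is not a function of $y_i$ times a function of $y_j$. Equivalently, $Y_i$ and $Y_j$ are dependent given all other variables. We say $P$ *has structure* $G$ if it has the form (1) with every edge active. So no potential is deterministic or absent, and the full distribution determines its structure.

**Definition:** The *$k$-table* of $P$ is the list of its marginals $P(Z_S)$ over all sets $S$ of at most $k$ sites. Graphs $G,G'$ are *$k$-confusable* if there are distributions with structures $G$ and $G'$, on the same ranges, which have the same $k$-table.

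A *learner of order $k$* is any rule, possibly randomized, whose input is the $k$-table. A function is *$k$-local* if it is a sum of terms which each involve at most $k$ sites. Two distributions have the same $k$-table exactly when they agree on the expectation of every $k$-local function.

A function has *degree at most $d$* in a list of variables if it is a sum of terms which each involve at most $d$ variables from the list. Variables outside the list are not restricted. We write $N_G(i)$ for the set of neighbors of $i$.

### 2.1. Related Work

The closest result is Theorem 2 of Bradley and Guestrin (2010). Their Local Linear Entropy Scores are particular functions of the $2$-table. Meshi et al. (2013) prove that finding an optimal max-margin tree predictor is NP-hard. Their obstacle is computational, whereas ours is a lack of information.

For generative pairwise models, the pairwise marginals determine the distribution, although inverting them can be hard (Bresler et al., 2014; Montanari, 2015). Abbeel et al. (2006) and Bresler et al. (2008) recover structure from marginals which contain whole neighborhoods. Jayakumar et al. (2026) learn Ising models efficiently, to fixed accuracy, from moments whose order is proportional to the model's width. Our lower bounds have no analogue there, since they come from the free factor $\mu$.

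Distributions which look alike locally appear in Bento and Montanari (2011), who give Ising models with close low-order marginals, and in Kumar et al. (2026), who derive lower bounds for local statistical queries. For a single output, Gilotte et al. (2022) give a three-feature example of the information which pairwise tables lose for logistic regression. We know of no earlier result which rules out all learners of a given order for tree CRFs, or which finds the order needed.

We borrow several ideas. The test function in Proposition 3 adapts interaction screening (Vuffray et al., 2016), and the second case of that proposition is a conditional entropy comparison as in Abbeel et al. (2006). Spreading information over sites so that a few of them reveal nothing is the idea of secret sharing (Shamir, 1979). Section 5 uses the standard inversion of noise by rescaling a multilinear polynomial (cf. O'Donnell, 2014).

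## 3. Recovering Tree CRFs Locally

### 3.1. An Exact Criterion

Our main result applies to arbitrary graphs.

**Theorem 1** *Let $k\ge2$. Graphs $G,G'$ on the same sites are $k$-confusable if and only if every vertex $v$ with $N_G(v)\ne N_{G'}(v)$ satisfies*

$$\min\{\deg_Gv,\deg_{G'}v\}\ge2k-3\quad\text{and}\quad\max\{\deg_Gv,\deg_{G'}v\}\ge2.\tag{2}$$

*When this holds, the two models may be chosen with binary outputs.*

The second inequality matters only for $k=2$. We prove necessity in Section 3.2 and sufficiency in Section 4.

**Example 1:** For $n\ge4$, the chains $1,2,3,\dots,n$ and $2,1,3,\dots,n$ are $2$-confusable. Any edge score computed from the $2$-table gives the same weights for both models. The Score Decay Assumption of Bradley and Guestrin (2010) requires each true edge to score higher than every other pair whose connecting path uses it. This makes the true tree the unique maximum spanning tree, so the assumption fails for one of the two models. Their Theorem 2 follows, without its restriction to symmetric linear combinations of entropies. ■

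**Corollary 2** *The least $k$ for which the $k$-table determines the structure is*

- *$\lceil\Delta/2\rceil+2$ within the class of tree CRFs of maximum degree at most $\Delta$, for every $\Delta\ge2$;*
- *$\lfloor(n+3)/6\rfloor+2$ within the class of tree CRFs on $n$ sites, for every $n\ge4$.*

**Proof:** Confusability at one order implies confusability at all lower orders.

For the first claim, $k=\lceil\Delta/2\rceil+2$ gives $2k-3>\Delta$, so no two distinct trees are confusable. For $k=\lceil\Delta/2\rceil+1$, we have $2k-3\le\Delta$. Take the chains $1,2,3,4$ and $1,3,2,4$, and attach the same leaves to both so that these four vertices have degree $\Delta$. The resulting trees satisfy (2).

For the second claim, Example 1 excludes $k\le2$. Let $k\ge3$ and $m=2k-3$. We show that distinct $k$-confusable trees exist exactly when $n\ge3m=6k-9$, which gives the formula.

Every tree satisfies $\sum_v(\deg v-1)=n-2$. Distinct trees differ in a positive even number of edges, and hence at three or more vertices. If confusable trees differ at four or more vertices, then $n-2\ge4(m-1)\ge3m-2$. If they differ at exactly three, they differ by replacing an edge $(b,c)$ with $(a,c)$. Then $b$ has degree at least $m+1$ in the first tree, so again $n-2\ge3m-2$.

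Conversely, if $n\ge3m$, take the chains $a,b,c$ and $b,a,c$. Attach the other sites as leaves, in the same way in both, with at least $m-1$ at each of $a,b,c$. These trees satisfy (2). ■

### 3.2. Vertices of Low Degree

The odds of an output are a product over its neighbors. By splitting this product in half, we can test it using only half of the neighborhood at a time.

**Proposition 3** *Let $P,Q$ have structures $G,G'$ and the same $k$-table, where $k\ge2$. If vertex $i$ violates (2), then $N_G(i)=N_{G'}(i)$.*

**Proof:** Let $W$ consist of all variables except $Y_i$. The factors in (1) define $P(Y_i|W)$ and $Q(Y_i|W)$ at every value of $W$.

First suppose that one of the two degrees is at most $2k-4$, say $\deg_Gi$. Fix distinct values $y,y'$ of $Y_i$, and put

$$U=\log\frac{P(y|W)}{P(y'|W)},\qquad U'=\log\frac{Q(y|W)}{Q(y'|W)}.$$

Each is a sum of terms which involve site $i$ and at most one other site. Write $U=U_1+U_2$, where each part involves site $i$ and at most $k-2$ neighbors. Then

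$$f=\big(\mathbf 1[Y_i=y]\,e^{-U_1}-\mathbf 1[Y_i=y']\,e^{U_2}\big)(U'-U)$$

is $k$-local. Since $\mathrm E_P[f|W]=0$, we obtain

$$0=\mathrm E_Q[f]=\mathrm E_Q\big[Q(y'|W)\,e^{U_2}\,(e^{U'-U}-1)(U'-U)\big].$$

The integrand is positive unless $U=U'$. So $U=U'$ for all outputs and all inputs $x$ with $Q(x)>0$.

If $j\in N_{G'}(i)$, then $U'$ depends on $y_j$ for some such $x$ and some $y,y'$. Hence so does $U$, and $j\in N_G(i)$. Thus $N_{G'}(i)\subseteq N_G(i)$. In particular $\deg_{G'}i\le2k-4$, and exchanging $P$ and $Q$ gives equality.

The only other way to violate (2) is to have degree $1$ in both graphs. Then $f=\log P(Y_i|W)-\log Q(Y_i|W)$ is $2$-local. Nonnegativity of relative entropy gives $\mathrm E_P[f]\ge0\ge\mathrm E_Q[f]$, so both expectations vanish. The two conditionals therefore agree on the support of $P$, and so they depend on the same neighbor. ■

## 4. Hiding Edges

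We now prove that (2) is sufficient. We first build two different models for one output which have the same marginals. We place such a pair at each endpoint of an edge. We then show that a change of the input distributions can exactly cancel the effect of a weak interaction between the endpoints.

### 4.1. One Output

Let $m=\max\{2k-3,2\}$. Orthogonality of functions on a finite set refers to the unweighted sum of their product. We use Stiemke's (1915) lemma: if a subspace of $\mathbb R^d$ contains no nonzero nonnegative vector, then some strictly positive vector is orthogonal to it.

**Lemma 4** *There are a finite set $\Xi$ and strictly positive functions $p,q,r,r'$ on $\Xi^m$ such that:*

- *$r(\xi)=\prod_jr_j(\xi_j)$ and $r'(\xi)=\prod_jr'_j(\xi_j)$ with positive factors, and $r\ne r'$ at every point;*
- *$p-q$ and $pr-qr'$ are orthogonal to every function of degree at most $k-1$ in $\xi_1,\dots,\xi_m$.*

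*If $k=2$, we may require either one of $r,r'$ to depend only on $\xi_1$.*

Here $r$ and $r'$ will be the odds of a binary output in the two models.

**Proof:** Let $t=36$ and $\xi_j=(s_j,u_j)\in\Xi=\{1,t\}\times\{-3,-1,1,3\}$. For $k\ge3$, put $r=\prod_js_j$ and $H=\sum_ju_j$. For $k=2$, put $r=s_1$ and $H=u_2$. In both cases $H$ takes only odd values, so it never vanishes.

Let $\mathcal B$ be the space of functions of degree at most $k-1$, and let $\mathcal F=\mathcal B\cap r\mathcal B$. We claim that

$$F\in\mathcal F\ \text{ and }\ FH\ge0\quad\Longrightarrow\quad F=0.\tag{3}$$

For $k=2$, write $F=g_1(\xi_1)+g_2(\xi_2)$. Since $F/s_1$ is also additive, $g_2$ is constant. So $F$ does not depend on $u_2$, and (3) follows.

Now let $k\ge3$. Both $\mathcal F$ and $H$ are invariant under permutations of the $\xi_j$. All permuted copies of $F$ satisfy the same sign condition, so their sum vanishes only if $F$ does. We may thus assume that $F$ is symmetric.

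Choose a basis of the functions on $\Xi$ which contains $1$ and $s$, and form the product basis on $\Xi^m$. The space $\mathcal B$ is spanned by the products with at least $m-(k-1)=k-2$ factors equal to $1$. The space $r\mathcal B$ is spanned by those with at least $k-2$ factors equal to $s$. So $\mathcal F$ is spanned by the products with both properties, and these have just one further factor. Writing $s_A=\prod_{i\in A}s_i$, we get

$$F=\sum_jF_j(s,u_j),\qquad F_j(s,u_j)=\sum_{A\not\ni j,\ |A|=k-2}s_A\,g_{j,A}(s_j,u_j).$$

Put $d_j(s)=F|_{u_j=3}-F|_{u_j=-3}=F_j(s,3)-F_j(s,-3)$. The monomials $s_A$ are linearly independent, so symmetry gives a single function $c$ with

$$d_j(s)=c(s_j)\sum_{A\not\ni j,\ |A|=k-2}s_A.\tag{4}$$

Fix $s$, indices $i\ne j$, and values $w,w'\in\{\pm1,\pm3\}$ with $|w-w'|\le2$. Since $m-2$ is odd, we can choose the other coordinates of $u$ to sum to $-w$. Then $H>0$ at $(u_i,u_j)=(3,w)$ and $H<0$ at $(-3,w')$. Comparing $F$ at these two points gives

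$$F_j(s,w')-F_j(s,w)\le d_i(s).\tag{5}$$

Taking $w=w'$ gives $d_i\ge0$, so $c\ge0$. Summing over the three steps from $-3$ to $3$ gives $d_j\le3d_i$.

Exactly half of the sets $A$ in (4) contain any given index other than $j$. So the inequality $d_2\le3d_1$, at $s=(t,1,\dots,1)$ and at $s=(1,t,\dots,t)$, reads

$$(1+t)\,c(1)\le6\,c(t),\qquad(1+1/t)\,c(t)\le6\,c(1).$$

Since $(1+t)(1+1/t)>36$, we have $c=0$. By (5), $F$ does not depend on $u$. As $H$ takes both signs, $F=0$. This proves (3).

Apply Stiemke's lemma to the subspace $H\mathcal F$. It gives $\pi>0$ such that

$$\pi H\in\mathcal F^\perp=\mathcal B^\perp+(r\mathcal B)^\perp.$$

Write $\pi H=\nu_0-\nu_1$ with $\nu_0\perp\mathcal B$ and $\nu_1\perp r\mathcal B$. For $\delta>0$, set

$$r'=re^{\delta H},\qquad q=\frac{\pi H}{e^{\delta H}-1},\qquad p=q+\nu_0.$$

Then $r'$ is a product function which nowhere equals $r$. Also $p-q=\nu_0$ and $pr-qr'=r\nu_1$, and both are orthogonal to $\mathcal B$. Finally, $q$ is positive and tends to infinity at every point as $\delta\to0$, so $p>0$ for small $\delta$.

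For $k=2$, the function $r$ depends only on $\xi_1$. Exchanging $(p,r)$ with $(q,r')$ gives the other option. ■

The lemma survives a small rescaling of $r'$. For a number $\lambda$ close enough to $1$, we have $\lambda r'\ne r$ everywhere, and the functions

$$q_\lambda=q\,\frac{r'-r}{\lambda r'-r},\qquad p_\lambda=p-q+q_\lambda$$

are positive. They satisfy

$$p_\lambda-q_\lambda=p-q,\qquad p_\lambda r-q_\lambda\lambda r'=pr-qr'.\tag{6}$$

### 4.2. Generic Factors

We will let $\lambda$ depend on additional inputs. The next lemma chooses this dependence so as to exclude unwanted identities of low degree.

**Lemma 5** *Let $k\ge2$, $\ell\ge2k-3$ and $K=\ell+2$, and let $\mathcal C$ be a finite set of positive numbers. There are functions $\lambda_0,\dots,\lambda_\ell:\mathbb Z_K\to\mathbb R$, arbitrarily close to $1$, whose product $\lambda(\zeta)=\prod_{j=0}^\ell\lambda_j(\zeta_j)$ has the following property for each $C\in\mathcal C$. If*

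- *$F$ has degree at most $k-1$ in $\zeta_0,\dots,\zeta_\ell$, and*
- *$(1+C\lambda)F$ has degree at most $k-2$ in $\zeta_1,\dots,\zeta_\ell$,*

*then $F=0$.*

**Proof:** For fixed $C$, the property says that a certain matrix has full column rank. Its entries are real polynomials in the values of the $\lambda_j$. It suffices to find, for each $C$, one complex choice of these values which gives full rank. Then some maximal minor is a nonzero polynomial, and the product of these minors over $\mathcal C$ is nonzero on a dense set of real points.

Choose the values so that $C\lambda(\zeta)=\exp(2\pi\mathrm i\sum_j\zeta_j/K)$. Let $F\ne0$ be a complex function satisfying both degree bounds, and put $D=(1+C\lambda)F$. The Fourier coefficients on $\mathbb Z_K^{\ell+1}$ satisfy

$$\widehat D(\theta)=\widehat F(\theta)+\widehat F(\theta-\mathbf 1),$$

where $\mathbf 1=(1,\dots,1)$. A function has degree at most $d$ in a list of coordinates exactly when each frequency in its support has at most $d$ nonzero entries in those coordinates.

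Take a cycle $\{\theta+h\mathbf 1:h\in\mathbb Z_K\}$ which meets the support of $\widehat F$. Every point of that support has a zero coordinate, since $k-1<\ell+1$. Each coordinate vanishes exactly once on the cycle. So the support contains at most $\ell+1<K$ points of the cycle.

Take a maximal run of consecutive support points. Then $\widehat D$ is nonzero at the first point of the run and at the point just after the run. These are distinct points of the cycle, so they differ in every coordinate. Each of the coordinates $1,\dots,\ell$ is therefore nonzero at one of them at least. This gives $\ell\le2(k-2)$, a contradiction. ■

### 4.3. One Edge

**Lemma 6** *Let $(a,b)\in G\setminus G'$, and suppose that $a$ and $b$ satisfy (2). There are distributions $P$ and $Q$ of the form (1), on $G$ and $G'$ respectively, with binary outputs and the same $k$-table, such that $(a,b)$ is active in $P$.*

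**Proof:** Outputs take values in $\{0,1\}$. All outputs other than $Y_a,Y_b$ will be fair bits independent of everything else, and we omit them.

**(1) The inputs.** For each $v\in\{a,b\}$ separately, choose $M_v\subseteq N_G(v)$ and $M'_v\subseteq N_{G'}(v)$ of size $m$. If $k=2$ and one of the neighborhoods is a singleton, use that singleton. By (2), the other set still has size $m$. Number each set starting from $1$, taking the common members first and giving them the same numbers in both sets. Let $\ell=|M'_v|\ge2k-3$.

Introduce variables $\omega_v=(c_v,\xi^v,\zeta^v)$, assigned to sites as follows:

- The switch $c_v\in\{0,1\}$ and $\zeta^v_0\in\mathbb Z_K$ are held by $v$ alone.
- For $1\le j\le m$, the variable $\xi^v_j\in\Xi$ is held by the sites numbered $j$ in $M_v$ and $M'_v$.
- For $1\le j\le\ell$, the variable $\zeta^v_j\in\mathbb Z_K$ is held only by the site numbered $j$ in $M'_v$.

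Each site holds at most one coordinate of $\xi^v$ and at most one of $\zeta^v$. Site $v$ holds no coordinate of $\xi^v$. Since $(a,b)\notin G'$, site $b$ holds no coordinate of $\zeta^a$, and site $a$ holds none of $\zeta^b$.

The input $X_i$ lists the variables held by $i$. Inputs in which two copies of a variable disagree get probability zero, so we identify $x$ with $(\omega_a,\omega_b)$.

Take $p,q,r,r'$ from Lemma 4. If $M_v$ is a singleton, let $r$ depend only on $\xi_1$; if $M'_v$ is, do the same for $r'$. Take $\lambda$ from Lemma 5, with $\mathcal C$ the range of $r'$, and close enough to $1$ for (6). We suppress the dependence of these choices on $v$. Define the odds

$$R_v=r(\xi^v)^{c_v},\qquad R'_v=\big(\lambda(\zeta^v)\,r'(\xi^v)\big)^{c_v}.$$

Then $R_v^{y_v}$ is a product of factors permitted by (1) on $G$, and $(R'_v)^{y_v}$ is such a product on $G'$. The two odds both equal $1$ when $c_v=0$, and they differ whenever $c_v=1$.

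**(2) Matching marginals without the edge.** With $\lambda=\lambda(\zeta^v)$, define positive functions of $\omega_v$ by

$$(\mu_v,\mu'_v)=\begin{cases}(p_\lambda,\ q_\lambda)&\text{if }c_v=1,\\[2pt] \big(\tfrac12q_\lambda(1+\lambda r'),\ \tfrac12p_\lambda(1+r)\big)&\text{if }c_v=0.\end{cases}$$

The measures $\mu_vR_v^{y_v}$ and $\mu'_v(R'_v)^{y_v}$ have the same marginal on every set $S$ of at most $k$ sites. There are two cases.

- If $v\notin S$, sum out $c_v$ and $y_v$. Both measures become $p_\lambda(1+r)+q_\lambda(1+\lambda r')$.
- If $v\in S$, then $S$ holds at most $k-1$ coordinates of $\xi^v$. For fixed $(c_v,y_v,\zeta^v)$, the difference of the measures is a linear combination of $p-q$ and $pr-qr'$, by (6). Its marginal on those coordinates is zero by Lemma 4.

Marginals of a product measure are products of marginals. So the products over $v\in\{a,b\}$ also agree on every such $S$.

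Let $\mathcal V$ be the space of $k$-local functions of $(\omega_a,\omega_b,y_a,y_b)$. For real functions $\mu,\mu'$ of $(\omega_a,\omega_b)$, let $\Lambda_\eta(\mu,\mu')$ be the linear functional on $\mathcal V$ given by summing against

$$\mu\,R_a^{y_a}R_b^{y_b}\,e^{\eta c_ac_by_ay_b}-\mu'\,(R'_a)^{y_a}(R'_b)^{y_b}.\tag{7}$$

We have shown that $\Lambda_0$ has the strictly positive null vector $w_0=(\mu_a\mu_b,\mu'_a\mu'_b)$. We need such a vector for some $\eta>0$.

**(3) Identities common to both models.** A function $f\in\mathcal V$ annihilates the range of $\Lambda_0$ exactly when, at every input,

$$\sum_{y_a,y_b}f\,R_a^{y_a}R_b^{y_b}=0\qquad\text{and}\qquad\sum_{y_a,y_b}f\,(R'_a)^{y_a}(R'_b)^{y_b}=0.\tag{8}$$

We claim that every such $f$ vanishes wherever $c_a=c_b=1$.

For any function $h$, write $\bar h=\frac12\sum_{y_b}h|_{c_b=0}$. At $(c_a,c_b)=(1,0)$, we have $R_b=R'_b=1$ and $R_a\ne R'_a$. So the two equations in (8) force $\bar f=0$ at $c_a=1$, for both values of $y_a$.

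Write $f=\sum_Sf_S$, where $|S|\le k$ and $f_S$ involves only variables held by $S$. At $c_a=1$,

$$f=\sum_S(f_S-\bar f_S).$$

Each summand still involves only variables held by $S$, and it vanishes unless $b\in S$. Site $b$ holds no coordinate of $\zeta^a$. At $c_a=c_b=1$, this gives two degree bounds:

- $f$ has degree at most $k-1$ in $\zeta^a_0,\dots,\zeta^a_\ell$.
- $f|_{y_a=1}-f|_{y_a=0}$ has degree at most $k-2$ in $\zeta^a_1,\dots,\zeta^a_\ell$, because only sets containing both $a$ and $b$ contribute.

The same bounds hold with $a$ and $b$ exchanged.

Keep $c_a=c_b=1$, and put $g=f|_{y_b=0}+R'_b\,f|_{y_b=1}$. Since $R'_b$ involves neither $\zeta^a$ nor $y_a$, the function $g$ inherits both bounds at $a$. The second equation in (8) can be written as

$$(1+R'_a)\,g|_{y_a=1}=g|_{y_a=1}-g|_{y_a=0}.$$

Fix all inputs except $\zeta^a$, and apply Lemma 5 with $C=r'(\xi^a)$. It gives $g|_{y_a=1}=0$, and hence $g=0$. The equation $g=0$ can in turn be written as

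$$(1+R'_b)\,f|_{y_b=1}=f|_{y_b=1}-f|_{y_b=0}.$$

Lemma 5, now applied to $\zeta^b$, gives $f=0$. This proves the claim.

**(4) Adding the edge.** Changing $\eta$ affects (7) only where $c_a=c_b=1$. By the claim, every $f$ which annihilates the range $\mathcal R$ of $\Lambda_0$ also annihilates the range of $\Lambda_\eta$. So the range of $\Lambda_\eta$ lies in $\mathcal R$.

Let $J$ be a linear right inverse of $\Lambda_0$ on $\mathcal R$. The map $\Lambda_\eta J:\mathcal R\to\mathcal R$ tends to the identity as $\eta\to0$. For small $\eta>0$, we may therefore define

$$w_\eta=w_0-J(\Lambda_\eta J)^{-1}\Lambda_\eta w_0.$$

This is a null vector of $\Lambda_\eta$. It tends to $w_0$, so it is strictly positive for small $\eta$.

With $(\mu,\mu')=w_\eta$, the two terms of (7) are positive measures with the same marginals on any $k$ sites. In particular, they have the same total mass. Normalizing them gives $P$ and $Q$. The edge $(a,b)$ is active in $P$ because $c_a=c_b=1$ has positive probability. ■

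### 4.4. All Edges

**Proof of Theorem 1:** Proposition 3 gives necessity. For sufficiency, both endpoints of every edge $e$ in the symmetric difference of $G$ and $G'$ satisfy (2). Apply Lemma 6, exchanging the graphs if needed. This gives $P_e$ on $G$ and $Q_e$ on $G'$, with equal $k$-tables, such that $e$ is active in the model whose graph contains it. Also let $P_0=Q_0$ have constant inputs and factors $\exp(y_iy_j)$ on the edges of $G\cap G'$.

Choose one of these pairs uniformly at random, and record its index in every input $X_i$. Let $P$ and $Q$ be the resulting mixtures. They have equal $k$-tables. Each factor can read the index from its own inputs, so $P$ and $Q$ have the form (1) on $G$ and $G'$. Every edge is active in some component, and hence in the mixture. ■

## 5. Binary Models

Reaching the exact threshold required large input ranges and interactions which are switched on by the inputs. We now show that neither is needed if we allow degree $2k+2$. The models below have binary variables and full support, and each input enters only the factor of its own output. Moreover, a single $k$-table is shared by factorially many trees.

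### 5.1. Many Trees with One Table

Take $L\ge3$ *hubs* with $2k$ leaves each, so that $n=(2k+1)L$. For a path $\tau$ through all the hubs, let $T_\tau$ be the tree formed by $\tau$ and the leaf edges. All variables take values $\pm1$.

**Theorem 7** *Let $k\ge2$, $0<\alpha<1$ and $0<\gamma\le\alpha^{4k+1}/2$. There are strictly positive distributions $P_\tau$, one for each path $\tau$, which all have the same $k$-table and satisfy*

$$P_\tau(y|x)\ \propto\ \prod_i(1+\alpha x_iy_i)\prod_{\text{leaf edges }(a,i)}(1+\alpha y_ay_i)\prod_{(a,b)\in\tau}(1+\gamma^2y_ay_b).\tag{9}$$

*For each of them, global CMI meets the Score Decay Assumption by a margin $\epsilon>0$ which depends only on $k,\alpha,\gamma$.*

**Proof:** Let $P_\circ(x,y)$ be proportional to the first two products in (9). Under $P_\circ$, the $L$ stars are independent. Given the hub output $Y_a$, the sites in its star are independent.

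Put $\tilde x_i=x_i/\alpha$ at hubs and $\tilde x_i=x_i/\alpha^2$ at leaves. Then $\mathrm E_\circ[\tilde X_i|Y_a]=Y_a$ throughout the star of $a$. Define

$$\psi_a(x)=\sum_{w\in\{\pm1\}^{2k+1}}\operatorname{sign}\Big(\sum_iw_i\Big)\prod_i\frac{1+w_i\tilde x_i}{2},$$

where $i$ ranges over that star. This is the multilinear majority polynomial, evaluated at the $\tilde x_i$. Since $|\tilde x_i|\ge1$, the triangle inequality gives

$$|\psi_a|\le\prod_i|\tilde x_i|=\alpha^{-(4k+1)}\le\frac1{2\gamma}.$$

Fix a set $S$ of at most $k$ sites, and condition on $Z_S$ and all hub outputs. The $\psi_a$ remain independent under $P_\circ$. To compute the mean of $\psi_a$, we replace every $\tilde x_i$ with $i\notin S$ by $Y_a$. At least $k+1$ arguments then equal $Y_a$, so the majority polynomial equals $Y_a$ whatever its other arguments are. Hence every multilinear polynomial $g$ satisfies

$$\mathrm E_\circ[g(\psi)\mid Z_S,Y_{\rm hubs}]=g(Y_{\rm hubs}).\tag{10}$$

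Let $g_\tau$ be the multilinear polynomial which equals $\prod_{(a,b)\in\tau}(1-\gamma^2y_ay_b)$ on $\{\pm1\}^L$. Set

$$P_\tau(x,y)=P_\circ(x,y)\,g_\tau(\psi(x))\prod_{(a,b)\in\tau}\frac{1+\gamma^2y_ay_b}{1-\gamma^4}.$$

By (10), the ratio $P_\tau/P_\circ$ has conditional mean $1$ given $Z_S$ and the hub outputs. So $P_\tau$ has total mass $1$ and the same $k$-table as $P_\circ$.

To check positivity, orient $\tau$ and give each of its edges $e$ an independent fair sign $\sigma_e$. On $\{\pm1\}^L$,

$$g_\tau(y)=\mathrm E_\sigma\prod_{e=(a,b)\in\tau}(1+\gamma\sigma_ey_a)(1-\gamma\sigma_ey_b).$$

Group the factors by hub and use $y_a^2=1$. Each hub contributes $1\pm\gamma y_a$, or $1-\gamma^2$, or $1+\gamma^2\pm2\gamma y_a$. The resulting expression is multilinear, so it equals $g_\tau$ at all real arguments. Each hub's contribution is positive when $|y_a|\le1/(2\gamma)$. Thus $g_\tau(\psi(x))>0$. Since this factor depends only on $x$, (9) holds.

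For the margin, let the edge $(i,j)$ lie on a path of length greater than $1$ between $u$ and $v$. Name its endpoints so that the path contains $i,j,l$ consecutively for some $l$. Data processing and the chain rule give

$$I(Y_i;Y_j|\mathcal X)-I(Y_u;Y_v|\mathcal X)\ \ge\ I(Y_i;Y_j|\mathcal X)-I(Y_i;Y_l|\mathcal X)=I(Y_i;Y_j|Y_l,\mathcal X).$$

Because $T_\tau$ is a tree, each $2\times2$ table $P_\tau(Y_i,Y_j|y_l,x)$ has the odds ratio of the factor on $(i,j)$. This is one of two fixed numbers, neither equal to $1$. The degrees are at most $2k+2$, so the entries of the table are bounded below in terms of $k,\alpha,\gamma$. The tables with these two properties form a compact set on which mutual information is positive. Let $\epsilon$ be its minimum there. ■

### 5.2. Edge Recovery and Likelihood

**Corollary 8** *In the setting of Theorem 7, consider a learner of order $k$ which returns a spanning tree $\widehat T$ and a model $\widehat Q(\mathcal Y|\mathcal X)$ on $\widehat T$. Its factors may use all of $\mathcal X$. There is a path $\tau$ for which, in expectation over the learner's randomness,*

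$$|T_\tau\setminus\widehat T|\ \ge\ \frac n{2k+1}-3\qquad\text{and}\qquad\mathrm E_{P_\tau}\Big[\log\frac{P_\tau(\mathcal Y|\mathcal X)}{\widehat Q(\mathcal Y|\mathcal X)}\Big]\ \ge\ \epsilon\Big(\frac n{2k+1}-3\Big).$$

*Conversely, for $k\ge3$, some learner of order $k$ misses at most $(n-2)/(2k-4)$ edges of every tree CRF on $n\ge2$ sites.*

**Proof:** Choose $\tau$ uniformly. The learner's input does not depend on $\tau$, so $\widehat T$ is independent of it. The tree $\widehat T$ has at most $L-1$ edges between hubs, and each lies in $\tau$ with probability $2/L$. On average, fewer than two of the $L-1$ edges of $\tau$ are recovered. Hence some $\tau$ satisfies the first bound.

Fix this $\tau$, and let $I(T)$ be the sum of the global CMI scores over a tree $T$. The Chow–Liu decomposition, applied for each $x$ (Friedman et al., 1997), gives

$$\mathrm E_{P_\tau}[\log\widehat Q(\mathcal Y|\mathcal X)]\le I(\widehat T)-\sum_iH(Y_i|\mathcal X),$$

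with equality for the true tree and model. So the likelihood loss is at least $I(T_\tau)-I(\widehat T)$.

Lower the score of every true edge by $\epsilon$. By the margin in Theorem 7, $T_\tau$ is still a maximum spanning tree. This says that $I(T_\tau)-I(\widehat T)\ge\epsilon|T_\tau\setminus\widehat T|$, which proves the second bound.

For the converse, return any tree which is the structure of some CRF with the given table. By Proposition 3, both endpoints of a missed edge have degree at least $2k-3$ in the true tree. Since $\sum_v(\deg v-1)=n-2$, there are at most $(n-2)/(2k-4)$ such vertices. The missed edges form a forest on them. ■

## 6. Discussion

The failure of local entropy scores comes from the information available to them. Marginals on $k$ sites determine every neighborhood of size at most $2k-4$, and for $k\ge3$ any rearrangement among vertices whose degrees stay larger can be hidden. On large trees, the best worst-case fraction of missed edges lies asymptotically between $1/(2k+1)$ and $1/(2k-4)$.

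Our positive statements concern identification from exact marginals, and we make no claim about running time. The exact thresholds allow arbitrary finite input ranges. For binary inputs, Theorem 7 and Proposition 3 locate the degree threshold only up to an additive constant, and we leave its exact value open. Our constructions also choose $P(\mathcal X)$ adversarially, so they do not conflict with the good empirical performance of local scores. It remains to be seen which assumptions on the inputs make a bounded order sufficient at every degree.

## References

Abbeel, P., Koller, D., and Ng, A. Y. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 7:1743–1788, 2006.

Bento, J. and Montanari, A. On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769, 2011.

Bradley, J. K. and Guestrin, C. Learning tree conditional random fields. In *ICML*, 2010.

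Bresler, G., Mossel, E., and Sly, A. Reconstruction of Markov random fields from samples: Some observations and algorithms. In *APPROX/RANDOM*, 2008.

Bresler, G., Gamarnik, D., and Shah, D. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

Chow, C. K. and Liu, C. N. Approximating discrete probability distributions with dependence trees. *IEEE Trans. on Info. Theory*, 14:462–467, 1968.

Friedman, N., Geiger, D., and Goldszmidt, M. Bayesian network classifiers. *Machine Learning*, 29:131–163, 1997.

Gilotte, A., Ben Yahmed, A., and Rohde, D. Learning from aggregated data with a maximum entropy model. arXiv:2210.02450, 2022.

Jayakumar, A., Shukla, S., Vuffray, M., Lokhov, A. Y., and Misra, S. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.

Kumar, T. A., Zou, Y., Negari, A.-R., Melko, R. G., and Hsieh, T. H. Unlearnable phases of matter. arXiv:2602.11262, 2026.

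Lafferty, J. D., McCallum, A., and Pereira, F. C. N. Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*, 2001.

Meshi, O., Eban, E., Elidan, G., and Globerson, A. Learning max-margin tree predictors. In *UAI*, 2013.

Montanari, A. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Shamir, A. How to share a secret. *Communications of the ACM*, 22(11):612–613, 1979.

Stiemke, E. Über positive Lösungen homogener linearer Gleichungen. *Mathematische Annalen*, 76:340–342, 1915.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. Interaction screening: Efficient and sample-optimal learning of Ising models. In *NIPS*, 2016.
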